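**RESEARCH ARTICLE**

Claude

*Autonomous unpublished manuscript*

# The Deterministic Matrix–Vector Complexity of Stationary Designs for Affine State Equations with an Application to Inexact SQP

We determine how much iterative solver work is unavoidable in a basic class of design problems. A fixed number $n$ of parameters varies in a box, and the objective is a weighted mean square displacement. The state equation is symmetric positive definite, with bounded condition number and unrestricted size, and its matrix depends affinely on the design. We consider all deterministic methods that access this matrix only through matrix–vector products.

One state solve to accuracy $\tau$ takes $O(\log(1/\tau))$ products. We prove that, for $n\ge2$, a $\tau$-stationary design takes $(\log(1/\tau))^{n+o(1)}$ products in the worst case. For $n\ge1$, a globally $\tau$-optimal design takes $\Theta((\log(1/\tau))^{n+1})$ products. For the compliance, $O((\log(1/\tau))^2)$ products suffice for both tasks. Within this model, no control of the inexactness lets an SQP method reach stationarity at a bounded multiple of the cost of a simulation when $n\ge2$. The hard instances are algebraic and nearly degenerate, and they are not derived from an elasticity mesh.

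**Keywords:** PDE constrained optimization; iterative solution; inexact evaluations; stationary points; lower bounds

**AMS Subject Classification:** 49M37; 65F10; 65Y20; 90C60

## 1. Introduction

When a structure is optimized with the help of a finite element model, much of the computing time goes into large linear systems. Iterative solvers offer several ways to reduce this effort. They can be stopped early, started from earlier solutions, or interleaved with the design updates. It is natural to ask how much these techniques can save in total.

We study this question for problems of the form

$$
\begin{aligned}
\min\ & j(u)=y(u)^TMy(u)\\
\text{s. t. }& A(u)\,y(u)=b,\qquad A(u)=A+\textstyle\sum_{i=1}^n u_iK_i,\\
& u\in U=[0,1]^n .
\end{aligned}\tag{P}
$$

The preconditioned stiffness matrix $A(u)$ is symmetric positive definite, and $M$ is positive semidefinite. The number $n$ of design parameters is fixed, while the state may have any dimension.

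Our starting point is the inexact $\ell_1$ penalty SQP method of Hess and Ulbrich [9]. It treats finitely many design parameters, solves the state and adjoint equations by preconditioned conjugate gradients, and adjusts the solver tolerance as it runs. For bounded, uniformly positive definite Hessian approximations, its accumulation points are stationary for the penalty function. No second-order condition on the problem is required, and no bound on the total solver work is given. The authors use the mean displacement as objective and regard it as harder than the compliance $b^Ty(u)$.

One-shot methods aim at *bounded retardation*, that is, at optimization for a fixed multiple of the cost of one simulation; see Gauger et al. [7]. The cost of one simulation is well understood. For condition number $\kappa$, it is of order $\sqrt\kappa\log(1/\tau)$ matrix–vector products. The lower bound is due to Nemirovsky and Yudin [13] for deterministic methods, and Dereziński, Epperly, and Meyer [5] prove it for randomized methods, improving on Braverman et al. [2]. At fixed $\kappa$, these results give only one power of the logarithm. Stationary points in fixed dimension are studied by Vavasis [16], Bubeck and Mikulincer [3], Hollender and Zampetakis [10], and in the recent preprint [6]. Ji [11] gives lower bounds for general bilevel problems of unrestricted dimension. Lower bounds for general smooth objectives do not transfer to (P), for two reasons. The state is analytic in $u$ and can therefore be approximated very efficiently, see Cohen and DeVore [4]. Moreover, a method for (P) need not evaluate $j$ at all, and one product may serve many designs at once.

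We show that the optimal power of $\log(1/\tau)$ is $n$ for stationary points if $n\ge2$, and $n+1$ for global minimizers. Both statements concern the worst case for deterministic matrix–vector methods. To our knowledge, no lower bound growing faster than $\log(1/\tau)$ was known for (P) at fixed $n$ and $\kappa$.

The upper bounds combine known techniques. The main new tool is Lemma 3.4, which converts a method using $k$ products into a procedure that inspects a hidden function at only about $k/\log(1/\tau)$ places. It is similar in spirit to the simulation theorems of communication complexity [14]. We apply it to a valley construction of the kind used in [16], together with an adaptation of the path adversary of Llewellyn, Tovey, and Trick [12].

Section 2 states the model and the main theorem and proves the upper bounds. Section 3 contains the lower bounds. In Section 4 we draw the consequences for inexact SQP, and Section 5 lists the remaining questions.

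## 2. The Cost of a Stationary Design

### 2.1. *Statement of the Result*

Fix $n\ge1$ and $\kappa>1$. An *instance* consists of a dimension $N$, symmetric matrices $A,K_1,\dots,K_n,M\in\mathbb R^{N\times N}$, and $b\in\mathbb R^N$ such that

$$
\kappa^{-1/2}I\preceq A(u)\preceq\kappa^{1/2}I\quad(u\in U),\qquad 0\preceq M\preceq I,\qquad \|b\|\le1 .
$$

A *method* is a deterministic procedure that receives a tolerance $\tau$ and all data except $A$. It adaptively requests products $Av$ and finally returns a point $\hat u\in U$. All other computations are free and exact. In particular, a product with $A(u)$ costs one request for any $u$.

For $F\in C^1(U)$, we measure stationarity by

$$
\chi_F(u)=\max_{v\in U}\nabla F(u)^T(u-v).
$$

This quantity vanishes exactly at the KKT points. Let $\operatorname{cost}_{\rm stat}(\tau)$ be the least $k$ such that some method achieves $\chi_j(\hat u)\le\tau$ on every instance with at most $k$ products. Define $\operatorname{cost}_{\rm glob}(\tau)$ likewise for the goal $j(\hat u)\le\min_Uj+\tau$.

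Throughout, $L=\log(1/\tau)$ and $\tau$ is sufficiently small. Constants, denoted by $C$ or implied by $O(\cdot)$, may depend on $n$, $\kappa$, and other parameters declared fixed. They never depend on $N$ or $\tau$.

**Theorem 2.1** *In this model, the following statements hold.*

*(a) For $n\ge2$ and every fixed $\eta>0$,*

$$
L^{n-\eta}\le\operatorname{cost}_{\rm stat}(\tau)\le\begin{cases}CL^2\log L,&n=2,\\ CL^n,&n\ge3.\end{cases}
$$

*(b) For $n\ge1$, we have $\operatorname{cost}_{\rm glob}(\tau)=\Theta(L^{n+1})$.*

*(c) If $j$ is replaced by the compliance $b^Ty(u)$, both costs are $O(L^2)$ for every fixed $n$.*

### 2.2. *Statement of the Algorithm*

The conjugate gradient method evaluates $j(u)$ to accuracy $\delta$ with $O(\log(1/\delta))$ products. By analyticity, few evaluations determine $j$ on a whole box.

**Lemma 2.2** *Let $R\subset U$ be an axis-parallel box of dimension $e$ with sides at most $h\le1$. For small $\delta$, an approximation of $j$ with uniform error at most $\delta$ on $R$ can be computed with*

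$$
O\Big(\log(1/\delta)\,\big(1+\log(1/\delta)/\log(2/h)\big)^e\Big)
$$

*products.*

*Proof* The spectral bounds give $\|K_i\|\le\kappa^{1/2}$. By a Neumann series, $j$ extends holomorphically to a complex neighborhood of $U$, whose width and bound on $|j|$ depend only on $n$ and $\kappa$.

Chebyshev interpolation of degree $p$ in one coordinate of $R$ therefore has error $O((1+1/(Ch))^{-p})$, see [15, Theorem 8.2]. Tensor interpolation multiplies this error, and the errors in the data, by $O(\log^e(p+2))$. Hence a degree $p=O(1+\log(1/\delta)/\log(2/h))$ and $(p+1)^e$ evaluations of accuracy $\delta^2$ suffice. ∎

To find a stationary point, we interpolate only on walls that divide the box. Algorithm 1 is the trapping scheme of [3, 10], with interpolation in place of sampling on a net.

**Algorithm 1** Trapping with interpolated walls

1. *Initialization.* Set $R=U$, $\varepsilon=0$, $\delta=\tau^4$, and choose $x\in U$.
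2. *Termination.* Let $h$ be the longest side of $R$. If $h<\tau^2$, return $x$.
3. *Walls.* Take the two cross-sections of $R$ that divide a longest side into thirds. Compute $\tilde j$ with $|\tilde j-j|\le\delta$ at $x$ and on both walls.
4. *Descent.* While some $v$ on a wall satisfies $\tilde j(v)+\varepsilon\|v-x\|\le\tilde j(x)-2\delta$, replace $x$ by $v$.
5. *Cut.* Remove from $R$ the outer third beyond the wall that is farther from $x$. Increase $\varepsilon$ by $24\delta/h$ and go to Step 2.

Step 4 needs no further products. It terminates because each move lowers $\tilde j(x)$ by at least $2\delta$.

### 2.3. *Upper Bounds*

*Proof of the upper bound in Theorem 2.1(a)* Let $\partial'R$ be the union of the facets of $R$ that are not contained in $\partial U$. We claim that the algorithm maintains $x\in R$ and

$$
j(v)+\varepsilon\|v-x\|>j(x)\qquad\text{for all }v\in\partial'R. \tag{1}
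$$

Initially $\partial'R$ is empty. A move from $x$ to $x'$ in Step 4 satisfies $j(x')+\varepsilon\|x'-x\|\le j(x)$, so it preserves (1) by the triangle inequality. After Step 4, we have $j(v)+\varepsilon\|v-x\|>j(x)-4\delta$ on both walls. The farther wall has distance at least $h/6$ from $x$, so Step 5 preserves (1) as well.

After $t$ cuts, $h=(2/3)^{\lfloor t/n\rfloor}$. Thus there are $O(L)$ cuts, and finally $\varepsilon=O(L\tau^2)$. By (1), a minimizer $z$ of $j+\varepsilon\|\cdot-x\|$ over $R$ does not lie on $\partial'R$. It is therefore a local minimizer over $U$, which gives $\chi_j(z)\le\sqrt n\,\varepsilon$. As $\chi_j$ is uniformly Lipschitz, $\chi_j(x)=O(L\tau^2)\le\tau$.

By Lemma 2.2, the number of products is at most

$$
CL\sum_{1\le t\le CL}(1+L/t)^{n-1},
$$

which has the stated order. ∎

*Proof of the upper bound in Theorem 2.1(b)* Apply Lemma 2.2 with $R=U$ and $\delta=\tau/2$, and minimize the interpolant. ∎

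*Proof of Theorem 2.1(c)* The compliance $f(u)=\max_y(2b^Ty-y^TA(u)y)$ is convex. Its value and its derivatives $-y^TK_iy$ are obtained to accuracy $\delta=\tau^3$ with $O(L)$ products.

Run the center of gravity method with these approximate gradients $g_t$ at the centers $u_t$. If some $g_t$ vanishes, then $f(u_t)\le\min f+O(\delta)$. Otherwise each cut leaves at most a fraction $1-1/e$ of the volume, by Grünbaum's inequality [8]. If $u^*$ is a minimizer, some $v\in(1-\delta)u^*+\delta U$ is therefore cut off within $O(L)$ steps. At that step $g_t^T(v-u_t)\ge0$, and so

$$
f(u_t)\le f(v)+O(\delta)\le\min f+O(\delta).
$$

Return the center with the least computed value. Since $\nabla f$ is bounded and Lipschitz, $\chi_f^2\le C(f-\min f)$, so this point meets both goals. ∎

## 3. Lower Bounds

We start from an instance whose objective is constant, although its state depends on the design in a rich way. We answer the requests so that the objective stays constant. We then show that very small changes of $A$, compatible with the earlier answers, can give the objective a shape of our choice.

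Fix $q\in(0,1/10]$ so small that $[1-5q,1+5q]\subset[\kappa^{-1/2},\kappa^{1/2}]$. We always take $M=cc^T$ with a unit vector $c$, so that $j=(c^Ty)^2$, and we write $p(u)=A(u)^{-1}c$. The functions $y^0,p^0$ belong to $A=I$.

### 3.1. *The Reference Problem*

**Lemma 3.1** *For every integer $D\ge1$ there are unit vectors $b,c$ and symmetric matrices $K_i$ of dimension $N_0=1+2(2D+1)^n$ with the following properties.*

*(a) On $U$, we have $\|\sum_iu_iK_i\|\le q$ and $c^Ty^0(u)=1/2$.*

*(b) For any polynomials $\psi,\psi'$ of total degree at most $D$ that are bounded by $\beta$ on $U$, there is a vector $w$ with $\|w\|\le\beta e^{CD}$ and*

$$
\|w^Ty^0-\psi\|_{C^1(U)}+\|w^Tp^0-\psi'\|_{C^1(U)}\le C\beta\,2^{-D}.
$$

*Proof* Let $X=\{0,\frac1{2D},\dots,1\}^n$, and let $P_x(u)=\sum_\alpha P_{x,\alpha}u^\alpha$, $x\in X$, be the tensor Lagrange basis. In one variable with nodes $i/s$, $0\le i\le s$, the absolute values of the coefficients of the $i$th basis polynomial sum to at most $(2s)^s/(i!(s-i)!)$. The sum over $i$ is at most $(4e)^s$. Hence

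$$
\sum_{x,\alpha}|P_{x,\alpha}|\le C_0^D,\qquad C_0=(4e)^{2n}.
$$

In particular, the coefficients of $\psi=\sum_x\psi(x)P_x$ satisfy $\sum_\alpha|\psi_\alpha|\le\beta C_0^D$.

Fix $\xi>0$ with $n\xi\le q$ and $C_0^2n^2\xi\le1/4$. Define

$$
f_x(u)=\frac1{1-\xi x^Tu},\qquad \mu_x(\psi)=\sum_{|\alpha|\le D}\psi_\alpha\frac{\alpha!}{|\alpha|!}\,\xi^{-|\alpha|}P_{x,\alpha}.
$$

Then $\sum_x|\mu_x(\psi)|\le\beta C_0^{2D}\xi^{-D}$. Interpolation reproduces every monomial of total degree at most $2D$. By the multinomial theorem, $\sum_x\mu_x(\psi)(\xi x^Tu)^i$ is therefore the homogeneous part of degree $i$ of $\psi$, for $0\le i\le2D$. It follows that

$$
\sum_x\mu_x(\psi)f_x(u)-\psi(u)=\sum_x\mu_x(\psi)(\xi x^Tu)^{2D+1}f_x(u).
$$

The $C^1(U)$ norm of the right-hand side is at most $C\beta D(C_0^2n^2\xi)^D\le C\beta2^{-D}$.

On $\mathbb R\times\mathbb R^X\times\mathbb R^X$, with $\mathbf e=|X|^{-1/2}(1,\dots,1)$, set

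$$
K_i=-\xi\operatorname{diag}\big(0,(x_i)_{x\in X},(x_i)_{x\in X}\big),\qquad b=\frac{(1,\mathbf e,0)}{\sqrt2},\qquad c=\frac{(1,0,\mathbf e)}{\sqrt2}.
$$

These data satisfy (a), and $w=\sqrt{2|X|}\,(0,\mu(\psi),\mu(\psi'))$ satisfies (b). ∎

Against a method that uses at most $k$ products, we take $N=N_0+2k$ and extend these data by zero. We call the first $N_0$ coordinates the *core*. By linearity and padding, we may assume that the method makes exactly $k$ requests $v_1,\dots,v_k$ and that they are orthonormal.

### 3.2. *Answering the Requests*

When $v_t$ is requested, choose a unit vector $g_t$ orthogonal to

$$
\mathcal V_t=\operatorname{span}(\text{core},v_1,\dots,v_t,g_1,\dots,g_{t-1}).
$$

Let $B_0=I$, and let $W_0\in\mathbb R^{N\times r}$ have its columns in the core. Define

$$
\begin{aligned}
B_t&=B_{t-1}+q^2v_tv_t^T+q(v_tg_t^T+g_tv_t^T),\\
W_t&=W_{t-1}-(v_t+q^{-1}g_t)\,v_t^TW_{t-1},\qquad S_t=W_t^TW_t .
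\end{aligned}
$$

Let $y^t,p^t$ belong to $A=B_t$. The next lemma says that the columns of $W_t$ avoid all requests but keep their effect on the state. The price is growth in one direction per request.

**Lemma 3.2** *For $s\le t\le k$, the following hold.*

*(a) $\|B_t-I\|\le3q$, $B_tv_s=B_sv_s$, and $W_t^Tv_s=0$.*

*(b) $c^Ty^t=1/2$, $W_s^Ty^t=W_0^Ty^0$, and $W_s^Tp^t=W_0^Tp^0$ on $U$.*

*(c) $S_s\preceq S_t$, and $\det(I+\sigma S_t)\le q^{-2t}\det(I+\sigma S_0)$ for every $\sigma>0$.*

*(d) If $\Delta$ is symmetric and $\|\Delta\|\le q$, then $A=B_k-\Delta$ defines an instance, and its objective satisfies*

$$
j=\tfrac14+(p^k)^T\Delta\,y^k+O(\|\Delta\|^2)\qquad\text{in }C^1(U). \tag{2}
$$

*Proof* (a) Both $(v_t)$ and $(g_t)$ are orthonormal families, so $\|B_t-I\|\le q^2+2q$. The other two claims follow by induction from $v_t\perp v_s$ for $s<t$ and $g_t\perp v_s$ for $s\le t$.

(b) The symmetric matrix $B_{t-1}+\sum_iu_iK_i-I$ has its range in $\mathcal V_t$ and thus annihilates $g_t$. The vector $y^{t-1}$ and the columns of $W_0,\dots,W_{t-1}$ also lie in $\mathcal V_t$. Substitution into the state equation now shows that

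$$
y^t=y^{t-1}-q\,g_t\,v_t^Ty^{t-1}.
$$

Hence $c^Ty^t=c^Ty^{t-1}$ and $W_s^Ty^t=W_s^Ty^{t-1}$ for $s<t$. Moreover, $(v_t+q^{-1}g_t)^Ty^t=0$, so $W_t^Ty^t=W_{t-1}^Ty^t$. The argument for $p^t$ is the same.

(c) With $a=W_{t-1}^Tv_t$, we have $S_t=S_{t-1}+(q^{-2}-1)aa^T$. Since $\sigma a^T(I+\sigma S_{t-1})^{-1}a\le1$, the determinant grows by at most the factor $q^{-2}$.

(d) We have $\|A(u)-I\|\le5q$. All inverses involved, and their derivatives in $u$, are uniformly bounded. The resolvent identity gives $c^Ty=\frac12+(p^k)^T\Delta y^k+O(\|\Delta\|^2)$ in $C^1(U)$. Squaring yields (2). ∎

This already settles the problem for global minimizers.

**Theorem 3.3** *For $n\ge1$, we have $\operatorname{cost}_{\rm glob}(\tau)\ge L^{n+1}/C$.*

*Proof* Let $D=\lfloor\gamma L\rfloor$, where the constant $\gamma>0$ is chosen below. Let $\psi_1,\dots,\psi_r$ be the $L^2(U)$-orthonormal product Legendre polynomials of total degree at most $D$. Then $r=\binom{D+n}n$ and $|\psi_i|\le(2D+1)^{n/2}$ on $U$. Take the columns of $W_0$ from Lemma 3.1(b), applied to the pairs $(\psi_i,\psi_i)$.

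Consider a method with $k=rD$ products. Answer the request $v_t$ by $B_tv_t$, and let $\hat u$ be the output. Lemma 3.2(c) gives $\det(I+S_k)\le e^{CDr}$. The two smallest eigenvalues of $S_k$ are therefore at most $e^{2CD}$. In the span of two corresponding eigenvectors, choose a unit vector $a$ such that $\psi=\sum_ia_i\psi_i$ vanishes at $\hat u$. Note that $\max_U\psi^2\ge1$.

Set $\Delta=-2\tau(W_ka)(W_ka)^T$. For $\gamma$ small enough, $\|\Delta\|\le\tau^{2/3}$. By Lemma 3.2(a), the matrix $A=B_k-\Delta$ produces exactly the answers given. By Lemma 3.2(b) and (2), its objective is

$$
j=\tfrac14-2\tau\psi^2+o(\tau)
$$

uniformly on $U$. Thus $j(\hat u)-\min j>\tau$. As $rD\ge D^{n+1}/n!$, the claim follows. ∎

### 3.3. *Fixing the Objective Gradually*

For stationary points we cannot postpone the perturbation until the end. A method could compute one gradient accurately, find that it vanishes, and stop. We must therefore fix parts of the objective during the run. The following lemma shows that, on average, one coefficient per $D/\log D$ requests is enough, up to a constant factor.

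**Lemma 3.4** *Fix $d,C_1,C_2\ge1$, and let $D$ be large. Suppose that $r\le D^{C_1}$, $2\le G\le D^{C_1}$, and $\|W_0\|\le e^{C_2D}$. Let $\sim$ be a symmetric, reflexive relation on $\{1,\dots,r\}$ in which each index has at most $d$ neighbors. Put $\sigma=e^{-(2C_2+3)D}$, and let $\theta>0$ satisfy $2r\theta/\sigma\le q$.*

*There is a rule for answering $k\ge1$ requests that adaptively reads at most $Ck\log D/D$ entries of a vector $z\in[-1,1]^r$ and has the following property. Whatever the unread entries are, the answers agree with an instance $A=B_k-\Delta$ such that $\|\Delta\|\le2r\theta/\sigma$ and*

$$
j=\tfrac14+\theta\,(W_0^Tp^0)^TH\,(W_0^Ty^0)+O(\|\Delta\|^2)\qquad\text{in }C^1(U), \tag{3}
$$

*where the matrix $H$ satisfies*

$$
|H_{il}|\le2r\ \text{ for all }i,l,\qquad |H_{il}-z_i\delta_{il}|\le2rG^{-1/2}\ \text{ for }i\sim l. \tag{4}
$$

*Proof* We describe which entries are read, then construct the answers, and finally count the entries.

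*Reading.* An index is *free* until its entry of $z$ is read. Let $E$ be the diagonal matrix with $E_{ii}=1$ for free indices and $E_{ii}=G$ for the others. After round $t$ we require

$$
\big((E+\sigma S_t)^{-1}\big)_{ii}\ge1-\frac1{16d}\qquad\text{for every free }i. \tag{5}
$$

This holds for $t=0$ with all indices free, because $\sigma S_0\preceq e^{-3D}I$.

The request $v_t$ determines $S_t$ before any answer is given. While some free index violates (5), we read its entry and update $E$. Let $J_t$ be the set of indices read in round $t$, and let $J_{k+1}$ consist of those that remain free after round $k$.

*Answering.* Fix $t\in\{1,\dots,k+1\}$. In this part, "free" and $E$ refer to the end of round $t-1$. Put

$$
\Pi=(E+\sigma S_{t-1})^{-1},\qquad \Lambda=I-\Pi .
$$

Since $0\preceq\Pi\preceq E^{-1}\preceq I$, condition (5) gives

$$
\|\Lambda e_i\|^2\le\Lambda_{ii}\le\frac1{16d}\quad(i\text{ free}),\qquad \|\Pi e_i\|^2\le\Pi_{ii}\le\frac1G\quad(i\text{ not free}). \tag{6}
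$$

Let $\mathcal P$ keep those entries $(i,l)$ of a matrix for which $i\sim l$ and both indices are free, and set all other entries to zero. For every matrix $Y$, the Cauchy–Schwarz inequality and (6) yield

$$
\|\mathcal P(\Lambda Y)\|_F^2\le\sum_l\ \sum_{i\sim l,\ i\text{ free}}\|\Lambda e_i\|^2\|Ye_l\|^2\le\tfrac1{16}\|Y\|_F^2 .
$$

The same bound holds for $\mathcal P(Y\Lambda)$. We have $Z-\Pi Z\Pi=\Lambda Z+(\Pi Z)\Lambda$. On the space of symmetric matrices with $Z=\mathcal PZ$, the map $Z\mapsto\mathcal P(\Pi Z\Pi)$ thus differs from the identity by at most $1/2$ in norm. Hence this space contains a matrix $Z_t$ with

$$
\mathcal P(\Pi Z_t\Pi)=\sum_{i\in J_t}z_ie_ie_i^T,\qquad\|Z_t\|_F\le2|J_t|. \tag{7}
$$

Define $H_t=\Pi Z_t\Pi$ and $\Delta_t=\theta W_{t-1}H_tW_{t-1}^T$. From $\sigma\Pi S_{t-1}\Pi\preceq\Pi\preceq I$ we obtain $\|\Delta_t\|\le2|J_t|\theta/\sigma$.

For $t\le k$, we answer the request $v_t$ by

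$$
(B_t-\Delta_1-\dots-\Delta_t)\,v_t .
$$

This uses only entries that have been read. Set $\Delta=\sum_{t=1}^{k+1}\Delta_t$ and $H=\sum_{t=1}^{k+1}H_t$. The sets $J_t$ partition the indices, so $\|\Delta\|\le2r\theta/\sigma$. By Lemma 3.2(a), $\Delta_tv_s=0$ for $s<t$. All answers therefore agree with $A=B_k-\Delta$, and Lemma 3.2(b),(d) gives (3).

Every entry of $H_t$ is bounded by $2|J_t|$. If one of its indices is not free, (6) improves this bound to $2|J_t|G^{-1/2}$. If both are free and they are neighbors, the entry is given by (7). Summation over $t$ proves (4).

*Counting.* Using the final matrix $S_k$, define

$$
\Psi(E)=\log\det(E+\sigma S_k)-\log\det E=\log\det\big(I+\sigma S_k^{1/2}E^{-1}S_k^{1/2}\big).
$$

This function is nonincreasing in $E$. Just before an index $i$ is read in round $t$, it violates (5). Since $S_k\succeq S_t$, we then also have

$$
\pi:=\big((E+\sigma S_k)^{-1}\big)_{ii}<1-\frac1{16d}.
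$$

Raising $E_{ii}$ from $1$ to $G$ changes $\Psi$ by

$$
\log\frac{1+(G-1)\pi}{G}\le-\frac1{32d}.
$$

Let $\nu$ be the number of entries read, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\sigma S_k$. It follows that

$$
\frac\nu{32d}\le\Psi(I)-\Psi(GI)=\sum_i\log\frac{1+\lambda_i}{1+\lambda_i/G}\le\sum_i\min\{\lambda_i,\log G\}. \tag{8}
$$

Lemma 3.2(c), applied with $e^{2D}\sigma$, gives

$$
\prod_i(1+e^{2D}\lambda_i)\le q^{-2k}(1+e^{-D})^r\le e\,q^{-2k}.
$$

Thus at most $Ck/D$ eigenvalues exceed $e^{-D}$. The others contribute at most $re^{-D}\le1/D$ to (8). As $\log G\le C_1\log D$, we conclude that $\nu\le Ck\log D/D$. ∎

### 3.4. *Valleys with a Hidden End*

We now need smooth functions whose stationary points are hard to locate. Saddle points and KKT points on the boundary must be hidden as well as minimizers.

Let $n\ge2$, and divide $U$ into $m^n$ closed cubic cells, indexed by $\{1,\dots,m\}^n$. The first index is the *layer* of a cell, and the other indices specify its *column*. A *path* is a sequence of distinct cells in which consecutive cells share a facet. It begins with $(1,1,\dots,1),(2,1,\dots,1)$, and its layer never decreases.

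**Lemma 3.5** *For large $m$, one can assign to each path a function $F\in C^\infty(U)$ with the following properties.*

*(a) $|F|\le1$, and $|\partial^\alpha F|\le C_\alpha m^{|\alpha|}$ for all $\alpha$, uniformly in the path.*

*(b) $\chi_F\ge m^{-2n-4}$ on every cell of $U$ except the last cell of the path.*

*(c) Extending the path changes $F$ only on the former last cell and on the added cells.*

*Proof* We work in the scaled box $[0,m]^n$, which leaves $\chi$ unchanged. Draw the polygon that starts at the center of the facet $x_1=0$ of the first cell and joins the centers of the successive cells. Within distance $1/4$ of each corner, round it by a smooth arc of fixed shape whose tangent is a nonnegative combination of the two adjacent directions. The unit tangent $T$ of the resulting curve satisfies $T_1\ge0$.

Let $\delta$ be the distance to the curve, and let $t=O(m^n)$ be the arc length parameter of the nearest point. Only finitely many local shapes occur. Hence there is a constant $a\in(0,1/48]$ such that, in the tube $\delta\le6a$ and away from the terminal point, $t$ and $\delta^2$ are smooth with uniformly bounded derivatives of each positive order. Writing $\mathbf n$ for the unit vector pointing away from the curve, we may also assume that

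$$
\partial_Tt\ge\tfrac12,\qquad\partial_T\delta=0,\qquad\partial_{\mathbf n}t=0,\qquad\partial_{\mathbf n}\delta=1 .
$$

The tube stays in the cells of the path. It has distance at least $1/8$ from every facet of the box other than $x_1=0$.

Choose a smooth nonincreasing function $\beta$ with $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$. Choose a smooth nondecreasing function $\zeta$ that is constant near $0$, vanishes on $[3a,\infty)$, and has $\zeta'\ge3$ on $[a,2a]$. Let $\delta_0$ be the distance to the line containing the first segment of the curve. With $\varepsilon=m^{-n-2}$, set

$$
F_0=x_1+m^{-3}\beta(4x_1)\,\delta_0^2,\qquad V=\zeta(\delta)-5t\,\beta\Big(\frac\delta a\Big)+\varepsilon t\,\beta\Big(\frac\delta{3a}\Big),
$$

and let $V=0$ outside the tube. If the curve enters the last cell at $t=t_*$, define

$$
\Phi=F_0+\beta\big(8(t-t_*)\big)V,\qquad F(u)=m^{-n-1}\Phi(mu).
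$$

Properties (a) and (c) follow from the construction.

To prove (b), consider a cell other than the last one, so that $\Phi=F_0+V$. For large $m$ we have $\|\nabla F_0\|\le2$ and $\partial_1F_0\ge3/4$ everywhere, and $0\le\partial_TF_0\le1$ in the tube. We exhibit a feasible descent step in each of five cases.

1. If $\delta\le a$, then $\partial_T\Phi\le1-(5-\varepsilon)/2\le-1$. Take the step $T/8$.
2. If $x_1\ge1/4$ and $a\le\delta\le2a$, then $\partial_{\mathbf n}\Phi\ge-2+3=1$. Take $-\mathbf n/8$.
3. If $x_1\ge1/4$ and $2a\le\delta\le3a$, then $\partial_T\Phi\ge\varepsilon/2$. Take $-T/8$.
4. If $x_1\ge1/4$ and $\delta\ge3a$, then $\|\nabla V\|=O(\varepsilon m^n)$, so $\partial_1\Phi\ge1/2$. Take $-e_1/8$.
5. If $x_1\le1/4$ and $\delta\ge a$, then $\delta_0\ge a$, and within the tube $\delta=\delta_0$ and $t=x_1$. The derivative of $\Phi$ in the direction away from the line is at least $2am^{-3}-O(\varepsilon)\ge am^{-3}$. Take a step of length $a$ toward the line.

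In each case the linearization decreases by at least $\varepsilon/16$. Hence $\chi_F\ge m^{-2n-3}/16$, which proves (b). ∎

To *open* a cell means to learn the restriction of $F$ to it.

**Lemma 3.6** *Suppose that fewer than $m^{n-1}/(6n)$ cells are opened adaptively. Then the answers can be chosen to agree with a single path whose last cell is never opened.*

*Proof* Call one of the layers $2,\dots,m$ *wide* if its unopened cells have a connected component containing more than two thirds of the layer.

Join each ordered pair of cells in a layer by adjusting their coordinates one after another. A given cell lies on at most $(n-1)m^n$ of these $m^{2n-2}$ routes. If the layer has fewer than $m^{n-2}/(3(n-1))$ opened cells, more than two thirds of the routes avoid them, and the layer is wide. There are at least $m/2$ layers under consideration, so a wide layer always exists.

Let $\mathcal C$ be the large component of the lowest wide layer. We maintain a path whose last cell lies in $\mathcal C$ and which has no other cell in $\mathcal C$ or in a higher layer. The initial path of two cells has this property.

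When a cell is requested, mark it as opened, and let $\mathcal C'$ be the new large component of the lowest wide layer. Before answering, extend the path as follows.

- If the layer is unchanged, then $\mathcal C'\subset\mathcal C$. Append a shortest route in $\mathcal C$ from the last cell to $\mathcal C'$, which may be empty.
- Otherwise, $\mathcal C'$ lies in a higher layer. More than one third of the columns meet both $\mathcal C$ and $\mathcal C'$, and fewer than one third contain an opened cell. Choose a column that meets both and contains no opened cell. Go to it within $\mathcal C$, and follow it up to $\mathcal C'$.

Both extensions restore the invariant. Neither the former last cell nor any added cell was opened before the present request. By Lemma 3.5(c), all earlier answers remain valid. ∎

### 3.5. *The Lower Bound for Stationary Points*

**Theorem 3.7** *For $n\ge2$ and every fixed $\eta\in(0,1/2)$, we have $\operatorname{cost}_{\rm stat}(\tau)\ge L^{n-2n\eta}$ for all sufficiently small $\tau$.*

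*Proof* With a small constant $\gamma>0$ chosen below, put

$$
D=\lfloor\gamma L\rfloor,\qquad \hat m=\lfloor D^{1-\eta}\rfloor,\qquad m=\lfloor D^{1-2\eta}\rfloor,\qquad k=\Big\lfloor\frac{Dm^{n-1}}{(\log D)^2}\Big\rfloor .
$$

We show that every method with $k$ products fails. This suffices, since $k\ge L^{n-2n\eta}$ for small $\tau$.

We first describe the functions of Lemma 3.5 by local coefficients. Choose a smooth function $\omega\ge0$, supported in $[-1,1]^n$, whose integer translates sum to one. Choose a smooth function $\tilde\omega$ that is supported in $[-2,2]^n$ and equals one on $[-1,1]^n$. Fix an integer $s\ge(2n+6)/\eta$. For each index $i=(x,\alpha)$ with $x\in U\cap\hat m^{-1}\mathbb Z^n$ and $|\alpha|\le s$, define

$$
\phi_i(u)=\omega(\hat m(u-x))\,(\hat m(u-x))^\alpha,\qquad \tilde\phi_i(u)=\tilde\omega(\hat m(u-x)),\qquad z_i=\frac{\partial^\alpha F(x)}{\alpha!\,\hat m^{|\alpha|}} .
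$$

There are $r=O(D^n)$ indices, and $|z_i|\le1$ for large $D$ by Lemma 3.5(a). Each $z_i$ is determined by opening one cell. Taylor's theorem gives

$$
\Big\|F-\sum_iz_i\phi_i\Big\|_{C^1(U)}\le Cm^{s+1}\hat m^{-s}=O(D^{-2n-5}). \tag{9}
$$

Write $i\sim l$ if the corresponding grid points have distance at most $4/\hat m$ in the maximum norm. The number of neighbors is bounded by a constant. We have $\tilde\phi_i\phi_i=\phi_i$, and $\tilde\phi_i\phi_l=0$ unless $i\sim l$.

Next we realize these functions through the state equation. We use the following form of Jackson's theorem [1]: for every compactly supported $f\in C^\ell(\mathbb R^n)$, $\ell\ge1$, some polynomial of total degree at most $D$ approximates $f$ in $C^1(U)$ to within $C_\ell D^{1-\ell}\|f\|_{C^\ell}$. For $\phi_i$ and $\tilde\phi_i$, this error is $O(D^{1-\eta\ell})$ for every fixed $\ell$.

Apply Lemma 3.1(b) to the approximating polynomials. We obtain a matrix $W_0$, independent of the path, with $\|W_0\|\le e^{C_2D}$. The differences

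$$
(W_0^Ty^0)_i-\phi_i,\qquad (W_0^Tp^0)_i-\tilde\phi_i
$$

decay in $C^1(U)$ faster than any power of $D$.

Now answer the requests by Lemma 3.4, with

$$
G=D^{8n+12},\qquad\theta=2\tau D^{2n+4}.
$$

Choose $\gamma$ so small that $2r\theta/\sigma\le\tau^{2/3}$. Whenever an entry $z_i$ is read, open a cell containing its grid point and obtain the value from Lemma 3.6. At the end, also open a cell containing the output $\hat u$. The total number of opened cells is at most

$$
1+\frac{Ck\log D}{D}<\frac{m^{n-1}}{6n}.
$$

Lemma 3.6 thus provides a function $F$ that agrees with every entry read and satisfies $\chi_F(\hat u)\ge m^{-2n-4}\ge D^{-2n-4}$. Let this $F$ define the unread entries, and take the instance supplied by Lemma 3.4. On this instance the method returns $\hat u$.

It remains to compute the objective. There are $O(r)$ pairs of neighbors, and each product $\tilde\phi_i\phi_l$ has $C^1$ norm $O(D)$. By (4),

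$$
\sum_{i,l}H_{il}\tilde\phi_i\phi_l=\sum_iz_i\phi_i+O(r^2DG^{-1/2})=\sum_iz_i\phi_i+O(D^{-2n-5}).
$$

Together with (3) and (9), this yields

$$
j=\tfrac14+\theta F+O(\theta D^{-2n-5})+O(\tau^{4/3})=\tfrac14+\theta F+o(\tau)\qquad\text{in }C^1(U).
$$

Consequently, $\chi_j(\hat u)\ge\theta\chi_F(\hat u)-o(\tau)\ge2\tau-o(\tau)>\tau$. ∎

Since $\eta$ is arbitrary, Theorem 2.1 is proved.

*Remark 1* Both lower bounds remain true if $M$ is required to be positive definite. Replacing $cc^T$ by $(1-\tau^2)cc^T+\tau^2I$ changes $j$ by only $O(\tau^2)$ in $C^1(U)$.

## 4. An Application to Inexact SQP

Write the bounds $u\in U$ as affine constraints $w_i(u)\le0$, and apply the SQP method of [9] to (P). The KKT residual criterion in [9, Section 3.3.3] tests the approximate gradient of the Lagrangian, the violations $\max\{0,w_i(u)\}$, and the quantities $\min\{\lambda_i,-w_i(u)\}$. The multipliers satisfy $0\le\lambda_i\le\rho$, where $\rho$ is the penalty parameter.

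**Corollary 4.1** *Fix $n\ge2$, $\kappa>1$, $\eta>0$, and an upper bound on $\rho$. Consider any deterministic implementation that accesses $A$ only through products and stops only when the KKT residual and the gradient error are at most $\tau$. For every sufficiently small $\tau$, there is an instance on which it does not stop with fewer than $L^{n-\eta}$ products.*

*Proof* Let $u$ be the final iterate and $\bar u$ its projection onto $U$. The residual test gives $\|u-\bar u\|=O(\tau)$ and $\lambda_i|w_i(\bar u)|=O(\tau)$. Since $\nabla j$ is uniformly Lipschitz near $U$, every $v\in U$ satisfies

$$
\nabla j(\bar u)^T(\bar u-v)=\sum_i\lambda_i\big(w_i(v)-w_i(\bar u)\big)+O(\tau)\le C\tau .
$$

Apply Theorem 2.1(a) with tolerance $C\tau$ and with $\eta/2$ in place of $\eta$. ∎

The corollary allows any tolerance rule, line search, Hessian update, warm start, or recycling of Krylov spaces. In each case, the worst-case work is at least that of $L^{n-1-o(1)}$ full state solves. Theorem 2.1 gives the same conclusion for one-shot and reduced basis methods that fit the model. A uniform guarantee of bounded retardation therefore needs assumptions beyond those of (P).

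The theorem also separates the two objectives discussed in [9]. For affine stiffness matrices, the exponent for the compliance is at most two, whatever the number of parameters. For the mean square displacement it equals $n$, and so it is strictly larger from three parameters on.

## 5. Conclusions and Outlook

For deterministic matrix–vector methods on (P) with $n\ge2$, each additional design parameter raises the worst-case cost of a stationary point by one power of $\log(1/\tau)$. Global optimality costs one further power. Both exponents are attained by methods that use only inexact objective values. In the worst case, direct access to the solver iterations therefore does not improve them.

The model treats the preconditioner as a fixed, given operator. It does not cover methods that read matrix entries or draw information from coarser meshes. The hard instances depend on $\tau$ and have nearly constant objectives, and we do not know whether an elastic body can realize them.

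Three further questions remain open: the exponent for stationary points when $n=1$, the exact size of the factor $L^{o(1)}$ in Theorem 2.1(a), and the effect of randomization. The last requires another argument, because our instances are built in response to the requests.
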